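# Unbiased Media Can Turn Surprise On and Off Exponentially Often in Instant-Runoff Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the filter bubble model of Massand and Nath, a voter predicts an election by combining her social connections with a media forecast. With two candidates and an unbiased forecast, surprise disappears once the weight of the media passes a single threshold. We determine how badly this can fail under instant-runoff voting with $m$ candidates. We keep their two connection probabilities, treat voters with the same ranking as one class, exclude ties, and let the number of voters tend to infinity. As the weight of an exactly correct forecast grows, the worst-case number of times that one class switches between surprised and unsurprised is $\Theta(\varphi^m)$, where $\varphi$ is the golden ratio. For every fixed $f\in(0,1)$, the worst-case number of times that at least a fraction $f$ of the voters switch is
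$$\varphi^{\,m/(1+\ln\frac1{1-f})+o(m)}.$$
The lower bound holds for arbitrarily weak filter bubbles and inside any prescribed interval of media weights. In the elections attaining it, weights that surprise nobody alternate with weights that surprise at least a fraction $f$ of the voters.

**Keywords:** Filter bubble · Surprising elections · Instant-runoff voting

## 1 Introduction

A voter who mostly hears from like-minded people overestimates their number, and she may expect the wrong candidate to win. An accurate public forecast is a natural remedy. Massand and Nath [7] justify this remedy for two candidates. In their model, giving more weight to an unbiased media source can only help in a large election, and there is an explicit weight above which all voters are unsurprised with high probability. They ask what happens with more candidates, where the answer depends on the voting rule.

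A forecast that is trusted completely removes all surprise, so the question concerns partial trust. Suppose that nobody is surprised at the present weight of the media. Can a slightly larger weight mislead most of the electorate? If it can, how often can this happen as the weight keeps growing?

For scoring rules it cannot happen. For instant-runoff voting (IRV), we show that it can happen exponentially often in the number of candidates, and we find the exact exponential rate.

### 1.1 Related work

The boolean notion of surprise is due to Dey, Kothari and Nath [3], who also compare plurality, Borda and veto for three candidates. Massand and Nath [7] introduce the directed network and the media prior used here. Neither paper treats elimination rules.

That IRV responds irregularly to additional ballots is classical (Fishburn and Brams [5]). Young [12] shows that consistency under merging electorates essentially characterises scoring rules. For three-candidate IRV, McCune and Wilson find how many identical ballots must be added to elect the candidate whom those ballots rank last [8]. They also characterise the reinforcement paradox in that case [9]. Mohsin [6] studies the no-show paradox under one-dimensional preferences. These works ask whether a paradox occurs, or how likely it is, while we count its repetitions along one line of profiles. Tomlinson, Ugander and Kleinberg [11] count winners along a different parameter, the ballot length, and obtain up to $m-1$ of them. We know of no earlier exponential lower bound on the number of winner changes caused by copies of a single ballot.

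We use three earlier ideas.

- Conitzer, Sandholm and Lang [2] manipulate IRV in about $1.62^m$ steps by branching on whether the manipulator saves the weakest candidate. Theorem 1 uses the same two-way branching. In their problem the ballot varies and its weight is fixed, while in ours the roles are reversed.
- Saari [10] shows that the plurality rankings of different subsets of candidates can be prescribed independently. Lemma 2 is a quantitative form of this fact, proved by the Möbius inversion familiar from random utility theory (Falmagne [4]).
- Recording choices in the set of eliminated candidates goes back to Bartholdi and Orlin [1].

### 1.2 Our contribution

We extend the model of [7] to $m$ candidates by replacing its Beta prior with a Dirichlet prior. All our results concern unbiased media, counts without ties, and sufficiently large electorates. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

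We first study one class of voters. Under IRV it switches between surprised and unsurprised fewer than $2F_{m+2}$ times as the media weight grows. For large $m$, it can switch $F_{m-1}-1$ times (Theorems 1 and 2). The same bounds apply to the number of times that the IRV winner changes as copies of one ballot are added to an election.

That example uses a tiny class, so it says little about aggregate surprise. Our main result concerns switches by at least a fixed fraction $f\in(0,1)$ of the voters. Put
$$\kappa=1+\ln\frac1{1-f}.$$
There are $O_f(m\varphi^{m/\kappa})$ such switches (Theorem 3), and there can be $\varphi^{m/\kappa-o(m)}$ of them (Theorem 4). The lower bound needs a different construction, because voters with many different rankings must all switch at the same media weights.

## 2 Model

The model has the same four components as that of [7].

### 2.1 Voter model

Let $M$ be a set of $m\ge2$ candidates. A *profile* $\pi$ gives a nonnegative weight to each ranking of $M$. The profile $e_\sigma$ has weight $1$ on the ranking $\sigma$ and $0$ elsewhere.

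A *state* is a set $S\subseteq M$ with $|S|\ge2$. Let $\operatorname{top}_\sigma(S)$ be the member of $S$ that $\sigma$ ranks highest. The *tally* of $x\in S$ is
$$T_\pi(S,x)=\sum_{\sigma:\ \operatorname{top}_\sigma(S)=x}\pi(\sigma).$$
A candidate is *last* in $S$ if no member of $S$ has a smaller tally. The IRV *count* starts at $M$ and removes a last candidate until only the winner remains. It is *tie-free* if every state that it visits has only one last candidate. Rescaling a profile does not change its count.

An *electorate* is a rational profile of total weight $1$ whose count is tie-free. There are $n$ voters, where $n$ is a multiple of the common denominator of the weights. The $n\pi(\sigma)$ voters with ranking $\sigma$ form the *class* $\sigma$.

### 2.2 Voter connection model

Fix $0<q<p\le1$. A voter observes each other member of her class with probability $p$, and each voter outside it with probability $q$. These directed connections are independent. Let $N_{i,\tau}$ be the number of voters of class $\tau$ whom voter $i$ observes.

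### 2.3 Voters' winner perception model

Each voter has a Dirichlet prior with parameters $(\alpha_\tau)$. Her data are her own ranking and the rankings she observes. For a voter $i$ of class $\sigma$, the maximum a posteriori estimate of the share of class $\tau$ is proportional to
$$\alpha_\tau-1+N_{i,\tau}+e_\sigma(\tau).$$
She predicts the winner of this estimated profile. She is *surprised* if her prediction differs from the winner of $\pi$.

### 2.4 Traditional media model

An unbiased media source of *weight* $c\ge0$ supplies the prior $\alpha_\tau=1+cn\pi(\tau)$. This is the influential media of [7] with zero bias. The added $1$ keeps the prior defined for empty classes. It raises all tallies of a state equally, so it does not affect any comparison.

## 3 Theoretical analysis

We first remove the randomness. Put
$$\lambda(c)=\frac{p-q}{c+q},$$
which decreases in $c$. The *view* of class $\sigma$ at weight $c$ is the profile
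$$\pi+\lambda(c)\,\pi(\sigma)\,e_\sigma. \tag{1}$$
A weight is *regular* if the views of all nonempty classes have tie-free counts.

**Lemma 1.** *Fix an electorate and a regular weight. For sufficiently large $n$, with probability at least $1-m2^{m+1}ne^{-2\sqrt n}$, every voter predicts the winner of the view of her class.*

*Proof.* A tally of a voter's unnormalised estimate is a constant plus at most $n$ independent indicators. Its mean is within $1$ of $n(c+q)$ times the corresponding tally of (1). By Hoeffding's inequality, it is more than $n^{3/4}$ from its mean with probability at most $2e^{-2\sqrt n}$. Take a union bound over the $n$ voters and at most $m2^m$ tallies. In the rescaled view, each removal is decided by a gap linear in $n$, so these deviations change no removal. ∎

We therefore call a class *surprised at a regular weight* if its view and $\pi$ have different winners. For any finite list of regular weights, this describes every voter at every listed weight, with probability tending to $1$.

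A class *switches* between two regular weights if it is surprised at exactly one of them. The two weights form an *$f$-swing* if the classes that switch have total share at least $f$. Along an increasing sequence of regular weights, we count switches and swings between consecutive terms.

Under a positional scoring rule, the same views give a single threshold. If $c'>c$, the view at $c'$ is a convex combination of $\pi$ and the view at $c$. Scores are linear in the profile, so a unique winner of both is also the unique winner at $c'$. For two candidates with shares $\frac12\pm\epsilon$, formula (1) makes the minority unsurprised when $p(1-2\epsilon)<q(1+2\epsilon)+4c\epsilon$. This agrees with Theorem 2 of [7]. From now on the rule is IRV.

### 3.1 One class of voters - Results

Our first theorem limits the number of switches. It rests on the fact that each state can be responsible for only one of them.

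**Theorem 1.** *Let $\pi$ be a profile and $\sigma$ a ranking. Let $0\le t_0<t_1<\cdots$ be numbers for which the counts of $\pi+t_ie_\sigma$ are tie-free. Then the winner changes between consecutive terms fewer than $2F_{m+2}$ times. In particular, along any increasing sequence of regular weights, each class switches fewer than $2F_{m+2}$ times.*

*Proof.* For a state $S$, put $x(S)=\operatorname{top}_\sigma(S)$. Fix a candidate $y(S)$ of least $\pi$-tally in $S\setminus\{x(S)\}$, and put
$$\theta(S)=T_\pi(S,y(S))-T_\pi(S,x(S)).$$
At $S$, a tie-free count of $\pi+te_\sigma$ removes $x(S)$ if $t<\theta(S)$, and removes $y(S)$ if $t>\theta(S)$. Call these moves $X$ and $Y$.

If the winners at $t_{i-1}$ and $t_i$ differ, the two counts first diverge at a state with $t_{i-1}<\theta(S)<t_i$. Different indices $i$ give different states. It therefore suffices to count the states reached from $M$ by words in $X$ and $Y$.

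Consider a word with $a$ letters $X$ and $b$ letters $Y$. There are $F_{j+1}$ words with $2a+b=j$. Hence the words with $2a+b\le m$ reach at most $\sum_{j=0}^mF_{j+1}=F_{m+3}-1$ states.

Now suppose that $2a+b>m$. The state reached has size $s=m-a-b<a$, and it contains none of the first $a$ candidates of $\sigma$. It is thus an $s$-subset of the final $m-s-1$ candidates of $\sigma$. There are at most $\sum_s\binom{m-s-1}{s}=F_m$ such sets.

The total is at most $F_{m+3}+F_m-1=2F_{m+2}-1$. ∎

Both lower bounds start from a profile with many exact ties and perturb it to control how those ties are resolved. The next lemma supplies the perturbation. Put $\rho_m=2m^34^m/m!$.

**Lemma 2.** *Given numbers $\psi(S,x)\in[0,\Gamma]$ for all states $S$ and all $x\in S$, there is a profile $\nu$ with every weight at most $\Gamma\rho_m$ such that $T_\nu(S,x)-\psi(S,x)$ depends only on $S$.*

*Proof.* Take distinct candidates $x,y$ and a set $U\subseteq M\setminus\{x,y\}$. Consider the uniform distribution on rankings that begin with $U$ in some order, followed by $x$ and then $y$. Subtract the same distribution with $x$ and $y$ exchanged, and call the resulting signed profile $D_{U,x,y}$.

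If $\{x,y\}\subseteq S'\subseteq M\setminus U$, its tallies at $S'$ are $+1$ for $x$, $-1$ for $y$, and $0$ for the other candidates. At every other state all its tallies vanish.

For a state $S$ containing $x$ and $y$, put
$$E_{S,x,y}=\sum_{V\subseteq S\setminus\{x,y\}}(-1)^{|V|}D_{(M\setminus S)\cup V,x,y}.$$
Its tallies vanish at $S'$ unless $\{x,y\}\subseteq S'\subseteq S$. In that case the tally of $x$ is $\sum_{V\subseteq S\setminus S'}(-1)^{|V|}$, and the tally of $y$ is its negative. So its only nonzero tallies are $+1$ at $(S,x)$ and $-1$ at $(S,y)$. The summands have disjoint supports, so each weight of $E_{S,x,y}$ has absolute value at most
$$\max_u\frac1{u!\,(m-2-u)!}\le\frac{m^22^m}{m!}.$$

Fix $y_S\in S$ for each state, and let $\bar\psi(S)$ be the mean of $\psi(S,\cdot)$. The signed profile
$$\sum_S\ \sum_{x\in S\setminus\{y_S\}}\big(\psi(S,x)-\bar\psi(S)\big)E_{S,x,y_S}$$
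has tallies $\psi(S,x)-\bar\psi(S)$. Its weights have absolute value at most $\Gamma\rho_m/2$. Adding $\Gamma\rho_m/2$ to every ranking raises all tallies of a state equally and gives $\nu$. ∎

Fix an interval of weights $I=[c_-,c_+]$ with $0\le c_-<c_+$. Put $\lambda_-=\lambda(c_+)$ and $\lambda_+=\lambda(c_-)$. Given $2\le N\le2^m$, let $\lambda_1<\dots<\lambda_N$ be equally spaced from $\lambda_-$ to $\lambda_+$. They correspond to $N$ weights in $I$. Define the *thresholds*
$$\theta_0=\lambda_-/2,\qquad \theta_j=(\lambda_j+\lambda_{j+1})/2\quad(1\le j<N).$$

A *script* for a profile $\pi_0$ assigns one instruction to each of some states. An instruction is either $\operatorname{remove}(x)$ or $\operatorname{test}(x,y,\theta_j)$ with $x\ne y$. Every candidate named in an instruction must be last in that state under $\pi_0$.

The *run* of a pair $(\sigma,t)$ starts at $M$ and continues as long as the current state $S$ has an instruction:

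- $\operatorname{remove}(x)$ removes $x$;
- $\operatorname{test}(x,y,\theta)$ removes $y$ if $\operatorname{top}_\sigma(S)=x$ and $t>\theta$, and otherwise removes $x$.

The *true run* is the run with $t=0$, which does not depend on $\sigma$. Call a ranking *heavy* if its $\pi_0$-weight is $1$, and *light* if its $\pi_0$-weight is at most $\omega=\lambda_-/(4\lambda_+)$.

**Lemma 3.** *Let $m$ be sufficiently large in terms of $p,q,I$. Suppose that every ranking is heavy or light, and fix a script for $\pi_0$. By adding total weight at most $5^m$, we can obtain a rational profile $\pi$ with the following properties.*

1. *The counts of $\pi$ and of all views $\pi+\lambda_j\pi(\sigma)e_\sigma$ are tie-free.*
2. *The counts of $\pi$ and of the views of light rankings begin with the true run.*
3. *For heavy $\sigma$, the count of the view at $\lambda_j$ begins with the run of $(\sigma,\lambda_j)$.*

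*Proof.* Put $\Gamma=2\lambda_+$. At a state with $\operatorname{remove}(x)$, set $\psi(S,x)=0$. At a state with $\operatorname{test}(x,y,\theta)$, set $\psi(S,x)=0$ and $\psi(S,y)=\theta$. Set all other values to $\Gamma$. Take $\nu$ from Lemma 2, and let $\pi=\pi_0+\nu$.

At a scripted state, every unnamed candidate now leads $x$ by at least $\Gamma$. In a test, $y$ leads $x$ by exactly $\theta$. So if $t\in[0,\Gamma)$ is not a threshold, the count of $\pi+te_\sigma$ begins with the run of $(\sigma,t)$, and strict inequalities decide all these removals.

For heavy $\sigma$, the number $t=\lambda_j\pi(\sigma)$ differs from $\lambda_j$ by at most $\lambda_+\Gamma\rho_m=o(2^{-m})$. Every threshold is at distance $\Omega(2^{-m})$ from $\lambda_j$, so $t$ and $\lambda_j$ give the same run. For light $\sigma$, we have $t\le\lambda_-/4+o(1)<\theta_0$, which gives the true run. The added weight is at most $2\Gamma m^34^m=o(5^m)$.

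Every possible tie in property 1 is one of finitely many nontrivial linear equations in $\pi$. An arbitrarily small increase of the weights makes them rational and avoids these equations, while preserving the strict inequalities above. ∎

A *search tree* is a binary tree of distinct states in which each inner node $S$ has a left child $S\setminus\{x\}$ and a right child $S\setminus\{y\}$. Number its leaves $1,\dots,N$ from left to right. Give each inner node the instruction $\operatorname{test}(x,y,\theta_j)$, where $j$ is the rightmost leaf of its left subtree. If $\operatorname{top}_\sigma(S)=x$ at every inner node, then a run of $(\sigma,\lambda_j)$ that enters the root reaches leaf $j$.

Our second theorem shows that Theorem 1 is tight up to a constant factor.

**Theorem 2.** *Fix $0<q<p\le1$ and an interval $I$ as above. For all sufficiently large $m$, there are an electorate and $F_{m-1}$ regular weights in $I$ at which one class is alternately surprised and unsurprised.*

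*Proof.* Put $k=m-2$. Name the candidates $1,\dots,k,A,B$, and let $\sigma$ rank them in this order. Give every ranking $\pi_0$-weight $1$. Then every candidate is last in every state.

For a word $w$ with $a$ letters $X$ and $b$ letters $Y$, where $2a+b\le k$, put
$$S_w=M\setminus\big(\{1,\dots,a\}\cup\{k+1-i:\ w_i=Y\}\big).$$
For $i\le a+b$ we have $k+1-i>a$. Hence $|S_w|$ determines the length of $w$, and the presence of $k+1-i$ determines its $i$th letter. These states are therefore distinct.

If $2a+b\le k-2$, then $x=a+1$ and $y=k-a-b$ are distinct members of $S_w$. Moreover,
$$x=\operatorname{top}_\sigma(S_w),\qquad S_{wX}=S_w\setminus\{x\},\qquad S_{wY}=S_w\setminus\{y\}.$$
Start at the empty word and branch whenever $2a+b\le k-2$. This gives a search tree. As a function of $k$, its number of leaves satisfies the Fibonacci recurrence and equals $1$ for $k=0,1$. So it has $F_{k+1}=F_{m-1}$ leaves.

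Remove $B$ at odd leaves and $A$ at even leaves. At each state containing exactly one of $A$ and $B$, remove a numbered candidate. No such state belongs to the tree.

Apply Lemma 3 and normalise. The true run reaches leaf $1$, so $A$ wins the election. The view of $\sigma$ at $\lambda_j$ elects $A$ for odd $j$ and $B$ for even $j$. ∎

We may move the numbers $\lambda_j\pi(\sigma)$ to nearby rationals and clear denominators. Thus adding more and more copies of one ballot can make the IRV winner alternate $F_{m-1}-1$ times between two candidates.

### 3.2 A fixed fraction of the voters - Results

Fix $f\in(0,1)$, and recall that $\kappa=1+\ln\frac1{1-f}$. A view agrees with the true count until the voter's first choice is due to be removed. For more than a fraction $1-f$ of the voters, at most about $m/\kappa$ candidates remain by then. This gives a smaller exponent than that of Theorem 1.

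**Theorem 3.** *For every electorate, an increasing sequence of regular weights contains $O_f(m\varphi^{m/\kappa})$ $f$-swings.*

*Proof.* Put $k=\lceil m/\kappa\rceil+1$. If $k\ge m$, Theorem 1 bounds the number of swings by $2F_{k+2}/f$, which suffices. Assume that $k<m$.

Let $G$ be the state of size $k$ in the true count. For $j\ge k$, let $z_j$ be the total tally of the members of $G$ when $j$ candidates remain. If $j>k$, the next candidate removed has tally at most $z_j/k$. Hence $z_{j-1}\le(1+1/k)z_j$. Since $z_k=1$,
$$z_m\ge(1+1/k)^{-(m-k)}\ge e^{1-m/k}=(1-f)e^{\kappa-m/k}\ge(1-f)\Big(1+\frac1m\Big).$$
The last step uses $\kappa k-m\ge1$.

The classes whose first choice lies in $G$ have total share $z_m$. For such a class, the extra weight in (1) stays on a member of $G$ throughout the first $m-k$ rounds. These rounds are therefore the same as in the true count, at every media weight. By Theorem 1 applied to the restriction to $G$, the class switches fewer than $2F_{k+2}$ times.

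In each $f$-swing, classes of this kind with total share at least $f-(1-z_m)\ge(1-f)/m$ must switch. So there are at most $2mF_{k+2}/(1-f)$ swings. ∎

Our main theorem shows that this exponent is attained.

**Theorem 4.** *Fix $0<q<p\le1$, an interval $I$ as above, $f\in(0,1)$ and $\varepsilon>0$. For all sufficiently large $m$, there are an electorate and at least $\varphi^{(1/\kappa-\varepsilon)m}$ regular weights in $I$ at which, alternately, no class is surprised and classes of total share at least $f$ are surprised.*

The construction has three parts. Most voters begin at *feeder* candidates, whose transfers nearly attain the growth rate in the proof of Theorem 3. When a voter's feeder is due to be removed, her view leaves the true count and reads an *address* from her ballot. This isolates a very small group of ballots, which then passes through a search tree. Different groups use different states, but their trees have the same shape, so they all switch together.

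*Proof.* **Step 1: candidates and ballots.** Fix an integer $K\ge2$ and put $\ell_h=(1+1/K)^h$. Let $H\ge1$ be the least integer with $\ell_H>1/(1-f)$, and write $\ell=\ell_H$. As $K\to\infty$, we have $H/K\to\kappa-1$. We can therefore choose $K$ so that
$$\frac{K-1}{K+H}>\frac1\kappa-\varepsilon. \tag{2}$$

Let $r$ be large, with $K$ and $H$ fixed. Put $W=\lceil\sqrt r\rceil$, and let $J$ be the least integer with $2^{J+1}\ge r^{3/4}$. Write $[r]=\{1,\dots,r\}$. The candidates are:

- *blocks* $G_1,\dots,G_r$, where $G_\beta$ consists of a *leader* $P_\beta$ and $K-1$ *ordinary* candidates;
- *feeders* $x_{h,\beta}$, for $0\le h<H$ and $\beta\in[r]$;
- *readers* $R_{i,s}$ and *catchers* $Q_{i,s}$, for $i\in[5]$ and $s\in[W]$;
- *sinks* $Z_1,\dots,Z_W$;
- *boosters* $B_0,\dots,B_J$, and the intended winner $A$.

There are $(K+H)r+O(\sqrt r)$ of them. Given $m$, take the largest $r$ for which they fit. Any spare candidates are ranked below $A$ on every ballot. They have tally zero and the script removes them first, so we ignore them. Thus $m=(K+H)r+O(\sqrt r)$.

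There are $k=(K-1)(r-1)$ ordinary candidates outside each block. Choose $a,b\ge1$ with $2a+b=k$ to maximise $N=\binom{a+b}{a}$. Since $\sum_i\binom{k-i}{i}=F_{k+1}$,
$$\frac{F_{k+1}-2}{k}\le N\le2^m. \tag{3}$$
For each $\beta$, label the ordinary candidates outside $G_\beta$ as
$$u_1^\beta,\dots,u_a^\beta,\ v_1^\beta,\dots,v_{a+b}^\beta.$$
Let $C_\beta$ consist of the candidates $v_i^\beta$, the leaders other than $P_\beta$, and $A$ and $B_0$. Its size is $d=a+b+r+1$. Finally, put
$$\Delta=\sum_{h<H}\ell_h=K(\ell-1),\qquad \mu=\frac{\Delta}{W^5},$$
$$\gamma_0=\ell_{H-1},\qquad \gamma_i=\gamma_{i-1}+\frac{\Delta}{W^i}\quad(i\in[5]).$$
For large $r$,
$$\gamma_5<\ell,\qquad \ell+(d+a+1)\mu<\tfrac43\ell\le2\gamma_0. \tag{4}$$

We describe ballots by *lists* of their top candidates. For every $h$, $\beta$, $g\in G_\beta$ and *address* $(s_1,\dots,s_5)\in[W]^5$, take the *main list*
$$\big(x_{h,\beta},\ g,\ P_\beta,\ R_{1,s_1},Q_{1,s_1},\dots,R_{5,s_5},Q_{5,s_5},\ u_1^\beta,\dots,u_a^\beta\big)$$
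with weight $\ell_h/(KW^5)$. If $g=P_\beta$, it is listed once. Add the following *auxiliary lists*.

| List | Range | Weight |
|---|---|---|
| $(P_\beta,u_i^\beta)$ | $\beta\in[r],\ i\in[a]$ | $(i-1)\mu$ |
| $(P_\beta,u_i^\beta,y)$ | $\beta\in[r],\ i\in[a],\ y\in C_\beta$ | $\mu$ |
| $(P_\beta,y)$ | $\beta\in[r],\ y\in C_\beta$ | $(d+1)\mu$ |
| $(P_\beta)$ | $\beta\in[r]$ | $1-\xi$ |
| $(g)$ | $g$ ordinary | $1$ |
| $(R_{i,s},Q_{i,s})$ | $i\in[5],\ s\in[W]$ | $\gamma_{i-1}$ |
| $(Q_{i,s})$ | $i\in[5],\ s\in[W]$ | $\gamma_i$ |
| $(Z_s,A)$ | $s\in[W]$ | $2\ell$ |
| $(B_i,A)$ | $0\le i\le J$ | $2^i\ell$ |
| $(A)$ | | $\ell$ |

The first three rows are the *balancing lists*. The number $\xi$ is their total weight for one value of $\beta$, so $\xi=O(r^2\mu)=O(r^{-1/2})$. Every block member starts with tally exactly $1$.

Each list that does not contain $A$ is now split into $W$ equal parts, and part $s$ is continued by $Z_s,A$. Every list then ends in $A$. All scripted states will contain $A$, so the order below $A$ does not affect their tallies. We choose that order in Step 7.

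The main lists have total weight $rK(\ell-1)$. All lists together have weight $rK\ell+O(r^{3/4})$. The share of the main lists therefore tends to
$$1-1/\ell>f. \tag{5}$$

**Step 2: the end of the count.** We claim that if a state contains $A$ and no ordinary candidate, then some candidate other than $A$ is last.

Suppose first that a booster remains, and let $B_i$ be the remaining booster of least index. From its own list and those of the earlier boosters, $A$ receives $2^i\ell$. For $i\ge1$, this is the tally of $B_i$. For $i=0$, the balancing lists give $A$ at least as much as they give $B_0$. In both cases the tally of $B_i$ is at most that of $A$.

Suppose next that no booster remains. Then $A$ has tally at least $2^{J+1}\ell\ge r^{3/4}$. Every other remaining candidate appears on lists of total weight $O(\sqrt r)$. Indeed, this weight is at most $\ell$ for a feeder and at most $K\ell+r\xi$ for a leader. It is $O(r/W)+O(1)$ for a reader, catcher or sink. This proves the claim.

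At all these states, the script removes a last candidate other than $A$. So $A$ wins whenever it outlasts the ordinary candidates.

**Step 3: the true run.** Process the feeders in lexicographic order of $(h,\beta)$. Removing $x_{h,\beta}$ gives $\ell_h/K=\ell_{h+1}-\ell_h$ to each member of $G_\beta$.

When it is the turn of $x_{h,\beta}$, this feeder and all members of $G_\beta$ have tally $\ell_h$. The other feeders and block members have at least $\ell_h$. Every other candidate has at least $\gamma_0\ge\ell_h$. We may therefore assign the instruction
$$\operatorname{test}(x_{h,\beta},P_\beta,\theta_0). \tag{6}$$

The true run removes all the feeders. Every block member then has tally $\ell$, and no main list has reached a reader.

Next, remove the readers in lexicographic order. When $R_{i,s}$ is removed, its tally is $\gamma_{i-1}$, and the tally of its catcher rises to at least $2\gamma_0$. By (4), each reader is last at its turn.

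Then remove the ordinary candidates. Their ballots pass only to leaders and sinks. So each has tally exactly $\ell$ at its turn, while every candidate has at least $\ell$. By Step 2, the true run elects $A$.

**Step 4: leaving the true run.** Consider a ranking that begins with a main list, with feeder $x_{h,\beta}$ and address $(s_1,\dots,s_5)$. We follow its run at $t=\lambda_j>\theta_0$. It agrees with the true run until the test (6) for its own feeder, where it removes $P_\beta$.

From there, the script removes the rest of $G_\beta$ in a fixed order. These candidates receive nothing from $P_\beta$ or from one another. Each still has tally $\ell_h$ and is last.

The script then removes the remaining feeders in lexicographic order. At its turn, $x_{h',\beta'}$ has tally $\ell_{h'}$. All feeders with a smaller first index are gone, so every remaining block member has at least $\ell_{h'}$. So do all the other candidates, and the removal is allowed.

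The resulting state lacks exactly the feeders and $G_\beta$. The main lists of block $\beta$, of total weight $\Delta$, are spread equally over $R_{1,1},\dots,R_{1,W}$. The other main lists still count for members of their own blocks.

**Step 5: reading the address.** Process the pairs $(i,s)$ in lexicographic order, using
$$\operatorname{test}(R_{i,s},Q_{i,s},\theta_0).$$
If the test removes $Q_{i,s}$, the next instruction is $\operatorname{remove}(R_{i,s})$.

At the start of stage $i$, the top remaining candidate of our ranking is $R_{i,s_i}$. Its run therefore removes all readers of that stage and just one catcher, $Q_{i,s_i}$. A main list of block $\beta$ passes stage $i$ exactly when its address begins with $s_1,\dots,s_i$. Every other main list of that block stops at a remaining catcher.

It follows that each reader of stage $i$ receives main lists of weight $\Delta/W^i$. At its turn it has tally $\gamma_{i-1}+\Delta/W^i=\gamma_i$, as does its catcher. Removing the catcher leaves the reader's tally unchanged. All unprocessed readers and catchers have at least $\gamma_i$. Each surviving processed catcher has at least $2\gamma_0$, and every other candidate has at least $\ell$. By (4), all these instructions are allowed.

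Call the resulting state $S^*$. The main lists that have passed all five stages have total weight $\mu$, and they count for $u_1^\beta$.

**Step 6: the search tree.** Drop the superscript $\beta$. Suppose that $u_1,\dots,u_e$, where $0\le e\le a$, and any set of candidates $v_i$ have been removed from $S^*$.

The list $(g)$ of a removed candidate passes to the sinks. The main lists of other blocks stop at their own leaders. So the tallies of the remaining ordinary candidates, of $A$ and of $B_0$ differ from $\ell$ in only two ways. They include the balancing lists of block $\beta$, and the isolated weight $\mu$ counts for $u_{e+1}$ if $e<a$. The tallies are as follows.

| Candidate | Tally |
|---|---|
| $u_{e+1}$, if $e<a$ | $\ell+e\mu+d\mu+\mu$ |
| $u_i$ with $i\ge e+2$ | $\ell+(i-1)\mu+d\mu$ |
| each remaining $v_i$, and $A$ and $B_0$ | $\ell+(d+1)\mu+e\mu$ |
| each remaining leader | at least $\ell+(d+1)\mu+e\mu$ |
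| every other candidate | at least $\frac43\ell$ |

By (4), the least tally is $\ell+(d+e+1)\mu$. It is attained by $u_{e+1}$ if $e<a$, by every remaining $v_i$, by $A$ and by $B_0$.

For a word $w$ with $e$ letters $X$ and $e'$ letters $Y$, take the state
$$S^*\setminus\big(\{u_1,\dots,u_e\}\cup\{v_i:\ w_i=Y\}\big).$$
Starting at the empty word, branch whenever $e<a$ and $e'<b$. The left child removes $u_{e+1}$, and the right child removes $v_{e+e'+1}$. A state determines its word, so this is a search tree.

Each leaf extends uniquely to a word with $a$ letters $X$ and $b$ letters $Y$, so there are $N$ leaves. At every inner node, $u_{e+1}$ is the top remaining candidate of our ranking. Its run at $\lambda_j$ therefore reaches leaf $j$.

At an even leaf, remove $A$ and give no further instruction.

At an odd leaf, remove $B_0$. This changes only the tallies of $A$ and the sinks. Then remove the remaining $u_i$ in order, followed by the remaining $v_i$ in order. The table shows that each is last at its turn. By Step 2, $A$ wins.

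We check that no state has received two different instructions. The states of Step 2 have no ordinary candidate, and all other scripted states have one. Among the latter, those of Step 3 contain every leader. Those of Steps 4–6 lack exactly one leader, which identifies $\beta$. They fall into four disjoint groups.

- If a feeder remains, the state belongs to Step 4. Its instruction removes the first remaining member of $G_\beta$, or else the first remaining feeder.
- If a reader remains but no feeder, the state belongs to Step 5. Its instruction is determined by the first remaining reader and by whether that reader's catcher is present.
- If neither remains and $B_0$ is present, the state is a tree node. It determines the address and the word.
- Otherwise, its instruction removes the first remaining $u_i$, or else the first remaining $v_i$.

**Step 7: forming the classes.** Multiply all weights by $6^mK^HW^6$. Each main list, with its sink appended, now has integer weight. The total weight lies between $6^m$ and $6^mr^{O(1)}$.

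Every list omits at least $r-1$ feeders, so it has at least $(r-1)!$ completions to a ranking. Since $m=O(r)$, this exceeds the total weight divided by $\omega$ when $r$ is large. Distinct lists ending in $A$ have disjoint sets of completions.

We can therefore spread each main list over rankings of weight exactly $1$, and each auxiliary list over rankings of weight at most $\omega$. Call the resulting profile $\pi_0$. Its heavy rankings come from the main lists, and all other rankings are light.

Apply Lemma 3 and normalise. The added weight, at most $5^m$, is negligible. By (5), the heavy classes have total share at least $f$ for large $m$.

The true winner is $A$, and the light classes are unsurprised at all $N$ weights. By Step 6, every heavy class is unsurprised at $\lambda_j$ for odd $j$ and surprised for even $j$. Finally, (2) and (3) give
$$N\ge\varphi^{(K-1)r-o(r)}\ge\varphi^{(1/\kappa-\varepsilon)m}$$
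for large $m$. ∎

**Corollary 1.** *Fix $0<q<p\le1$ and $f\in(0,1)$. Over all electorates with $m$ candidates and all increasing sequences of regular weights, the largest number of $f$-swings is $\varphi^{m/\kappa+o(m)}$.*

This follows from Theorems 3 and 4. We draw three conclusions.

1. The base of the exponential is about $1.33$ for half of the voters, $1.16$ for 90% of them, and $1.09$ for 99%.
2. Under IRV, the media weights that surprise nobody need not form an interval. They can be split into exponentially many pieces by weights that surprise 99% of the voters.
3. Weakening the filter bubble does not improve the worst-case exponent, as long as $p>q$ are fixed.

## 4 A numerical example

The failure of a single threshold is already visible with three candidates. Take $p=0.3$ and $q=0.2$, one of the settings used in the experiments of [7]. Let 22% of the voters rank $x\succ y\succ A$, let 27% rank $y\succ A\succ x$, and let 51% rank $A\succ x\succ y$. The true count removes $x$, and $A$ beats $y$ by 51 to 49.

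The first class overcounts itself by $t=22\lambda(c)\le11$ percentage points. It predicts $A$ for $t<2$ and $y$ for $2<t<5$. For $t>5$, its view removes $y$ first, and it predicts $A$ again. The second class predicts $y$ when $27\lambda(c)>2$. The third class always predicts $A$.

| Media weight | Surprised voters |
|---|---|
| $0\le c<0.24$ | 27% |
| $0.24<c<0.9$ | 49% |
| $0.9<c<1.15$ | 27% |
| $c>1.15$ | 0% |

## 5 Conclusion

The single threshold for unbiased media in [7] extends to scoring rules, but not to IRV. For any fixed electorate, a sufficiently large media weight still removes all surprise, because every view tends to the true profile. Before that point, in the worst case, one class switches $\Theta(\varphi^m)$ times, and a fraction $f$ of the voters switch $\varphi^{m/\kappa+o(m)}$ times.

Our lower bounds use very close elimination rounds, so they need very large electorates. It remains open how many swings are possible when every round of every view must be decided by a prescribed margin.

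Another direction is to let the connection probability decrease gradually with the distance between rankings, as in [3]. A view then differs from the truth on many rankings at once. The two-way branching behind our upper bounds no longer applies, and we do not know the correct exponent.
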